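# Pre-Log versus Estimation Delay for Pilot-Assisted Nearest Neighbour Decoding in Fading Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider joint transmission over a two-user MIMO multiple-access channel with bandlimited Rayleigh fading, using Gaussian codebooks, pilot-only channel estimation and nearest neighbour decoding. Rates are measured by generalised mutual information. With $M$ transmit antennas in total and Doppler bandwidth $W$, the known scheme loses a fraction of about $MW$ of the coherent pre-log, but its estimator has unlimited delay. We limit the delay to $\tau\log\mathsf{SNR}$ and optimise over all periodic pilot designs of bounded power, whose period, positions and vectors may depend on the SNR. We show that the smallest fractional loss is within $8MW$ of
$$4\sqrt{W\tau}\,\sinh y,\qquad\text{where}\quad \sinh 2y+2y=\frac{M}{2\tau}.$$
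This determines the loss to first order as $W\to0$ with $\tau W\to0$. In that regime, equally spaced orthogonal pilots are optimal to first order.

## I. Introduction and Channel Model

Asyhari, Koch and Guillén i Fàbregas [1], [2] found the pre-log region of a fading multiple-access channel (MAC) under nearest neighbour decoding with periodic orthogonal pilots. They let the estimator's window tend to infinity before the signal-to-noise ratio (SNR) does. The receiver may therefore wait arbitrarily long before it computes the decoding metric of a symbol.

We ask how far this waiting time can be reduced, and whether other pilots would help. Our main result is a lower bound on the pre-log loss at a given delay. It holds for all periodic pilot designs of bounded power, including irregular, non-orthogonal and SNR-dependent ones. For slow fading, it is matched to first order by the pilots of [1] with a shorter period, provided that the delay is small compared with $\log\mathsf{SNR}$ coherence times. The bound concerns Gaussian codebooks and receivers that estimate the fading from pilots alone. It is not a bound on capacity.

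The channel is that of [1]. The users have $n_{\rm t,1}$ and $n_{\rm t,2}$ antennas, the receiver has $n_{\rm r}$, and $M=n_{\rm t,1}+n_{\rm t,2}$. Stacking the two inputs into $x_k\in\mathbb C^M$, the output at time $k\in\mathbb Z$ is
$$Y_k=\sqrt\rho\,\mathbb H_kx_k+Z_k,\qquad \rho=\mathsf{SNR}. \tag{1}$$
The noise vectors are i.i.d. $\mathcal{CN}(0,I)$. The entries of the $n_{\rm r}\times M$ matrix $\mathbb H_k$ are independent stationary $\mathcal{CN}(0,1)$ Gaussian processes, independent of the noise and the inputs. Their common spectral density $f_H$ is positive on $[-\lambda_D,\lambda_D]$ and zero elsewhere, with $0<\lambda_D<1/2$. No terminal knows the fading realisation.

Logarithms are natural, and we write
$$t=\log\rho,\qquad W=2\lambda_D,\qquad \beta=MW.$$

## II. Transmission Scheme

A *pilot design* consists of a set $\mathcal P\subset\mathbb Z$ of pilot instants and known vectors $p_j\in\mathbb C^M$, $j\in\mathcal P$, both periodic with some period $N$. The period, the instants and the vectors may depend on the SNR in any way. We require only that $\|p_j\|^2\le A$ for a constant $A$ independent of the SNR.

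Let $q$ be the fraction of pilot instants. Let $\mathcal D=\mathbb Z\setminus\mathcal P$ and $\mathcal D_0=\mathcal D\cap[0,N)$. At the data instants $k\in\mathcal D$, both users send symbols from i.i.d. Gaussian codebooks, so $X_k\sim\mathcal{CN}(0,I_M)$.

The design of [1] sends the $M$ standard basis vectors at the start of every block of $L$ instants. We call it the *regular design* of period $L$.

An estimator with *delay* $\Delta\in\{0,1,\dots\}\cup\{\infty\}$ computes
$$\hat{\mathbb H}_k=\mathsf E\big[\mathbb H_k\,\big|\,Y_j,\ j\in\mathcal P,\ j\le k+\Delta\big].$$
Its use of the past is unrestricted. For our achievability results, a long finite past and the guard period of [1] suffice.

The rows of $\mathbb H_k-\hat{\mathbb H}_k$ are i.i.d. Gaussian and independent of $\hat{\mathbb H}_k$. If $\Sigma_k$ denotes their covariance matrix, the effective noise variance at a data instant is
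$$\nu_k=1+\rho\operatorname{tr}\Sigma_k .$$

The decoder minimises the sum of $d_k(x_k)=\|Y_k-\sqrt\rho\,\hat{\mathbb H}_kx_k\|^2$ over all pairs of codewords. As in [1], we measure its rates by generalised mutual information (GMI), see also [3]. For a nonempty set $S\subseteq\{1,2\}$ of users,
$$I^{\rm gmi}_S=\sup_{\theta\ge0}\frac1N\sum_{k\in\mathcal D_0}\mathsf E\left[\log\frac{e^{-\theta d_k(X_k)}}{\mathsf E\big[e^{-\theta d_k(X_k')}\mid X_k,Y_k,\hat{\mathbb H}_k\big]}\right]. \tag{2}$$
Here $X_k'$ is $X_k$ with the symbols of the users in $S$ drawn afresh.

## III. The MAC Pre-Log under a Delay Constraint

Fix the delay $\Delta$ as a function of the SNR. Choosing one design for each SNR yields the nonnegative pre-log pairs $(\Pi_1,\Pi_2)$ that satisfy
$$\sum_{s\in S}\Pi_s\le\limsup_{\rho\to\infty}I_S^{\rm gmi}/t\qquad\text{for all }S.$$
Let $\mathcal R_\Delta$ be the closed convex hull of all pairs obtained in this way. The coherent pre-log region is
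$$\mathcal R_{\rm coh}=\Big\{(\Pi_1,\Pi_2)\ge0:\ \sum_{s\in S}\Pi_s\le m_S\text{ for all }S\Big\},\qquad m_S=\min\Big(n_{\rm r},\sum_{s\in S}n_{{\rm t},s}\Big).$$

For unlimited delay, [1] shows that the regular design of period $L^*=\lfloor1/W\rfloor$ achieves $(1-M/L^*)\mathcal R_{\rm coh}$ when $L^*\ge M$. A loss linear in $W$ also appears in the single-user results of Lapidoth [4] and of Etkin and Tse [5].

Pilot designs were optimised for block fading by Hassibi and Hochwald [6], and for causal tracking of Gauss–Markov fading by Dong, Tong and Sadler [7]. Jindal and Lozano [8] found a pilot overhead of order $\sqrt W$ at fixed SNR, for regular pilots without a delay constraint.

Venkat *et al.* [9] studied the estimation of Gaussian processes with finite look-ahead. Huang and Zhang [10] recently found sharp exponential rates for recovering a scalar bandlimited function from finitely many equally spaced samples. In those two works the observation pattern is given. We know of no earlier converse for the pre-log at a given delay when the pilots are free to be chosen.

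For $\tau>0$, let $y>0$ solve $\sinh2y+2y=M/(2\tau)$, and define
$$\Psi=4\sqrt{W\tau}\,\sinh y,\qquad a=\tau\cosh^2y. \tag{3}$$
For $\tau=0$, take the limiting values $\Psi=2\sqrt\beta$ and $a=M/4$.

**Theorem 1.** *Consider the channel (1) and the schemes of Section II. If $\Delta/\log\mathsf{SNR}\to\tau\in[0,\infty)$, then*
$$(1-\Psi-8\beta)^+\,\mathcal R_{\rm coh}\ \subseteq\ \mathcal R_\Delta\ \subseteq\ (1-\Psi+8\beta)\,\mathcal R_{\rm coh}. \tag{4}$$
*When $\Psi+8\beta<1$, the inner bound is achieved by the regular design of period*
$$L=\Big\lfloor\big(W/(4a)+W^2\big)^{-1/2}\Big\rfloor. \tag{5}$$
*The outer bound holds in the stronger form*
$$\mathcal R_\Delta\subseteq\frac1{1+\Psi'}\,\mathcal R_{\rm coh},\qquad \Psi'=\Psi\sqrt{\big(1-4\sqrt{Wa}\big)^+}. \tag{6}$$

*Proof.* See Sections V-A to V-D. ∎

For small $\beta$, the slack in (4) has the same order as the loss that remains with unlimited delay.

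**Theorem 2.** *For the schemes of Section II and any delay, including $\Delta=\infty$,*
$$\mathcal R_\Delta\subseteq\frac1{1+\beta}\,\mathcal R_{\rm coh}.$$

*Proof.* See Section V-E. ∎

Since $M/L^*\le\beta/(1-W)$, it follows for $\beta\le1$ that no pilot design improves the factor $1-M/L^*$ of [1] by more than $2\beta^2$.

**Remark 1 (Other metrics).** Both outer bounds are proved for the symbol-wise mutual information. They therefore hold for the GMI of every metric that is a function of $(k,x_k,Y_k,\hat{\mathbb H}_k)$. An example is a distance weighted by the reliability of the estimate.

**Remark 2 (Fewer pilots than unknowns).** Each receive antenna sees $\beta$ fading dimensions per channel use. Nevertheless, a positive pre-log does not require $q\ge\beta$, so a converse for general pilots cannot rest on that count.

To see this, let $M=2$ and $\Delta=\infty$, and take an integer $n$ with $W+2/n\le1$. Send data at the multiples of $n$, and send $p_j=(\sin(\pi j/n),\rho^{-1/4})^{\mathsf T}$ at all other instants. At one receive antenna, the pilots give noisy samples of
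$$U_j=\sin(\pi j/n)H_{1,j}+\rho^{-1/4}H_{2,j}.$$

The filter with taps $(-1)^j\sin(\pi j/n)/(\pi j/n)$ passes only frequencies within $1/(2n)$ of $1/2$. It thus annihilates both $U$ and $H_1$. Its central tap is 1, and its taps at the other multiples of $n$ vanish. Hence it expresses the value of either process at a data instant through its values at pilot instants.

Applied to $Y_j/\sqrt\rho$, this formula recovers $U_k=\rho^{-1/4}H_{2,k}$ with error variance $O(1/\rho)$. Applied to $Y_j/(\sqrt\rho\sin(\pi j/n))$, it recovers $H_{1,k}$ with error variance $O(\rho^{-1/2})$, because periodic reweighting of the taps keeps the frequency response bounded. So $\nu_k=O(\sqrt\rho)$, and Lemma 1 below gives the region $\frac1{2n}\mathcal R_{\rm coh}$.

For $W=1/2$ and $n=4$, this design has $q=3/4<\beta$ and achieves $\frac18\mathcal R_{\rm coh}$. The joint-transmission scheme of [1] achieves only the origin here, although time division is better than both.

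## IV. Pre-Log vs. Delay

Let $\Lambda$ denote the smallest fractional loss in the sum-rate pre-log:
$$\Lambda=1-\frac{\max_{\mathcal R_\Delta}(\Pi_1+\Pi_2)}{\min(n_{\rm r},M)}.$$
Put $u=\tanh y$, with $u=1$ and $\tau y=0$ when $\tau=0$. From (3),
$$\Psi=4u\sqrt{Wa},\qquad a=\tau+au^2,\qquad M=4(au+\tau y). \tag{7}$$
Since $0\le\tau y\le au$, we have
$$\frac M8\le au\le\frac M4,\qquad \Psi^2\le4\beta,\qquad \frac{\beta}{\sqrt{W(4\tau+M)}}\le\Psi\le\frac\beta{\sqrt{W\tau}}. \tag{8}$$

**Corollary 1.** *In the setting of Theorem 1, fix the numbers of antennas and let $W\to0$, where $\tau$ may depend on $W$. Then $\Lambda/\Psi\to1$ if $\tau W\to0$, and $\Lambda/\beta\to1$ if $\tau W\to\infty$. In both cases, the regular design of period (5) attains $\Lambda$ to first order.*

*Proof.* In the first case, (8) gives $\beta=o(\Psi)$, and (4) applies. In the second, $\Psi=o(\beta)$ and $y\to0$, so $8au\to M$. The bound (17) of Section V-D then gives $\Lambda\le(1+o(1))\beta$, and Theorem 2 gives the reverse inequality. ∎

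When $\tau$ is of order $1/W$, our bounds determine $\Lambda$ only to within a constant factor.

### A. Short Delay

Suppose that $\Delta=o(\log\mathsf{SNR})$. This covers causal estimators and every fixed delay. Then
$$|\Lambda-2\sqrt\beta|\le8\beta .$$
For slow fading, the period (5) is about $\sqrt{ML^*}$. Half of the loss is spent on pilots, and the other half is due to estimation error.

### B. Long Delay

For $M\ll\tau\ll1/W$, we have $\Psi\approx\frac M2\sqrt{W/\tau}$. Halving the loss thus takes four times the delay. Moreover, (4) and (8) show that $\Lambda\le c\beta$ requires
$$\tau\ge\frac1{4W(c+8)^2}-\frac M4 .$$
For slow fading, keeping the loss within a constant factor of that in [1] therefore requires a delay of order $L^*\log\mathsf{SNR}$, whatever the pilot design.

### C. Typical Values

Take $M=4$ and $\lambda_D=2\cdot10^{-4}$, one of the urban values in [1]. The first three rows below evaluate (5), (6) and the bound $\Lambda\le8au/L$ from (17). The last row uses Theorem 2 and [1]. All entries describe the high-SNR limit.

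| $\tau$ | Period $L$ | Lower bound on $\Lambda$ | Upper bound on $\Lambda$ |
|---|---|---|---|
| 0 | 99 | 7.12% | 8.09% |
| 1 | 110 | 3.54% | 3.90% |
| 10 | 314 | 1.08% | 1.28% |
| Unlimited delay | 2500 | 0.159% | 0.160% |

## V. Proofs

The main step is Lemma 2. It attaches a rational matrix function to the estimator. Each pilot contributes a residue of rank at most one, and hence at most a simple pole to the determinant, whatever the pilot vector. We remove these poles with Blaschke factors, a device familiar from performance limits in feedback control [11]. The inner bound uses Wiener's spectral factorisation [12].

Matrix norms are Frobenius norms. The terms $O(1)$ and $o(t)$ refer to $\rho\to\infty$. In the converse proofs, they are uniform over data instants and over designs with a given $A$.

We use the Becker–Stark inequality
$$\tan x\le\frac{x}{1-4x^2/\pi^2},\qquad0\le x<\pi/2. \tag{9}$$
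It follows term by term from $\tan x=\sum_{n\text{ odd}}8x/(n^2\pi^2-4x^2)$, where the sum is over positive odd $n$.

### A. From Estimation Errors to Rates

**Lemma 1.** *Every design satisfies*
$$I_S^{\rm gmi}\le m_S\,\gamma\,t+O(1),\qquad\text{where}\quad\gamma=\frac1N\sum_{k\in\mathcal D_0}\Big(1-\frac{\log\nu_k}t\Big). \tag{10}$$
*Conversely, if $\nu_k\le\bar\nu=o(\rho)$ for all $k\in\mathcal D$, then*
$$I_S^{\rm gmi}\ge m_S(1-q)(t-\log\bar\nu)-O(1).$$

*Proof.* Drop the index $k$, and let $\hat{\mathbb H}_S$ consist of the columns of $\hat{\mathbb H}$ belonging to $S$. By the Donsker–Varadhan inequality, each summand in (2) is at most $I(X_S;Y\mid X_{S^c},\hat{\mathbb H})$. The Gaussian maximum-entropy bound gives
$$h(Y\mid X_{S^c},\hat{\mathbb H})\le\mathsf E\log\det\big(\pi e(\nu I+\rho\hat{\mathbb H}_S\hat{\mathbb H}_S^\dagger)\big).$$

Given $X$ and $\hat{\mathbb H}$, the entries of $Y$ are independent Gaussians of variance $1+\rho X^{\mathsf T}\Sigma\bar X$. This variance is at least $\nu\min(1,|G|^2/M)$, where $G\sim\mathcal{CN}(0,1)$ is the component of $\bar X$ along a top eigenvector of $\Sigma$. Hence $h(Y\mid X,\hat{\mathbb H})\ge n_{\rm r}\log\nu-O(1)$.

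As $\hat{\mathbb H}_S$ has rank at most $m_S$, Jensen's inequality bounds the mutual information by $m_S\log(1+n_{\rm r}M\rho/\nu)+O(1)$. Since $\nu\le1+M\rho$, this proves (10).

For the lower bound we follow [1]. A Gaussian integral shows that the denominator in (2) is at most $1/\det(I+\theta\rho\hat{\mathbb H}_S\hat{\mathbb H}_S^\dagger)$. Also, $\mathsf E\,d(X)=n_{\rm r}\nu$. Take $\theta=1/\bar\nu$.

By the Cauchy–Binet formula, the determinant is at least $(\theta\rho)^{m_S}|\det\hat{\mathbb H}'|^2$ for any $m_S\times m_S$ submatrix $\hat{\mathbb H}'$ of $\hat{\mathbb H}_S$. For large $\rho$, the rows of $\hat{\mathbb H}$ are i.i.d. Gaussian with covariance $I-\Sigma\succeq I/2$. Thus $\mathsf E\log|\det\hat{\mathbb H}'|^2$ is bounded below, which proves the claim. ∎

### B. A Lower Bound on the Estimation Error

Let $\Delta/t\to\tau$, and put $b=\lceil au^2t\rceil$. By (7), $b+\Delta=(a+o(1))t$. Define
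$$K(j)=\log\frac{\sqrt{b+j}+\sqrt b}{\big|\sqrt{b+j}-\sqrt b\big|}\qquad\text{for }-b<j\le\Delta,\ j\ne0,$$
and $K(j)=0$ otherwise.

**Lemma 2.** *Suppose that $4\sqrt{Wa}<1$. For every design and every data instant $k$,*
$$\log\nu_k\ge\Psi't-\frac2M\sum_{j:\,k+j\in\mathcal P}K(j)-o(t). \tag{11}$$

*Proof.* Shift time so that $k=0$. Consider one receive antenna, with fading vectors $h_j\in\mathbb C^M$ and pilot outputs $Y_j=\sqrt\rho\,p_j^{\mathsf T}h_j+Z_j$. The pilot outputs of the other antennas are independent of these variables.

Choose a finite linear combination $\hat h=\rho^{-1/2}\sum_jc_jY_j$, with $c_j\in\mathbb C^M$ and pilot instants $j\le\Delta$, such that
$$1+\rho\,\mathsf E\|h_0-\hat h\|^2\le2\nu_0.$$
Put $C_0=I_M$ and $C_j=-c_jp_j^{\mathsf T}$ for the pilots used, with all other $C_j$ zero. Then
$$h_0-\hat h=\sum_jC_jh_j-\rho^{-1/2}\sum_jc_jZ_j.$$

*Step 1: the frequency response.* Let $\Phi(\xi)=\sum_jC_je^{i\xi(\Delta-j)}$. Parseval's identity and $\|p_j\|^2\le A$ give
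$$\int_{-1/2}^{1/2}\|\Phi(-2\pi\lambda)\|^2\big(1+\rho f_H(\lambda)\big)\,d\lambda\le2\max(M,A)\,\nu_0. \tag{12}$$
The delay constraint makes $\Phi$ bounded and analytic in the upper half-plane, where $\log\|\Phi\|$ is subharmonic.

Fix $\eta>0$. For $\operatorname{Im}\xi\ge\eta$, let $P_\xi(\lambda)$ be the periodised Poisson kernel at $\xi$, written as a probability density in $\lambda\in[-1/2,1/2]$. It is bounded by a constant depending only on $\eta$. Subharmonicity and Jensen's inequality give
$$\log\|\Phi(\xi)\|^2\le\log\int\|\Phi\|^2(1+\rho f_H)P_\xi\,d\lambda-\int\log(1+\rho f_H)P_\xi\,d\lambda .$$

Because $f_H>0$ on the band, dominated convergence gives
$$\int_{-\lambda_D}^{\lambda_D}\big(t-\log(1+\rho f_H)\big)^+d\lambda=o(t).$$
The mass of $P_\xi$ on the band is at least $\omega(\xi)$, the harmonic measure of $[-\pi W,\pi W]$ in the upper half-plane. Therefore
$$\log\|\Phi(\xi)\|\le\tfrac12\log\nu_0-\tfrac t2\,\omega(\xi)+o(t),\qquad\operatorname{Im}\xi\ge\eta. \tag{13}$$

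For $0<\phi<\pi$, pairing $s$ with $-s$ and using the convexity of $1/x$ gives
$$\omega(re^{i\phi})=\frac1\pi\int_{-\pi W}^{\pi W}\frac{r\sin\phi\;ds}{r^2+s^2-2rs\cos\phi}\ge\frac2\pi\sin\phi\,\arctan\frac{\pi W}r .$$
Adding $i\eta$ to a point increases its modulus by at most $\eta$ and does not decrease the sine of its argument. Hence
$$\omega(re^{i\phi}+i\eta)\ge\frac2\pi\,\chi\sin\phi,\qquad\text{where}\quad\chi=\arctan\frac{\pi W}{r+\eta}. \tag{14}$$

*Step 2: a rational function.* Define
$$Q(z)=\sum_j\frac{e^{\eta j}C_j}{z-j}.$$
Below, $\varepsilon$ denotes terms of the form $O(\eta t)+o(t)$, where the constant in $O(\eta t)$ does not depend on $\eta$.

By (12), $\|C_j\|=O(\sqrt{\nu_0})$. Summing a geometric series gives
$$\log\|Q(z)\|\le\tfrac12\log\nu_0+\varepsilon\qquad\text{if }\operatorname{dist}(z,\mathbb Z)\ge\tfrac3{16}. \tag{15}$$

We need a better bound away from the poles. Write $\zeta=z-\Delta=|\zeta|e^{i\psi}$ with $|\psi|<\pi$, and take $\phi=(\pi-\psi)/2$. Then
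$$\operatorname{Im}(e^{i\phi}\zeta)=|\zeta|\sin\phi,\qquad \sqrt{|\zeta|}\,\sin\phi=\operatorname{Re}\sqrt\zeta.$$
Termwise integration along the ray $\xi=re^{i\phi}$ shows that
$$Q(z)=-ie^{\eta\Delta}\int_0^{\infty e^{i\phi}}e^{i\xi\zeta}\,\Phi(\xi+i\eta)\,d\xi .$$
By (13) and (14), the norm of the integrand is at most
$$\sqrt{\nu_0}\,\exp\big\{-(r|\zeta|+t\chi/\pi)\sin\phi+o(t)\big\}.$$

By (9), $r+\eta=\pi W\cot\chi\ge\pi W(1/\chi-4\chi/\pi^2)$. If $4W|\zeta|\le t$, it follows that
$$r|\zeta|+\frac{t\chi}\pi\ge\frac{\pi W|\zeta|}\chi+\frac\chi\pi(t-4W|\zeta|)-\eta|\zeta|\ge2\sqrt{W|\zeta|(t-4W|\zeta|)}-\eta|\zeta|.$$
The left-hand side is also at least $r|\zeta|$. For real $B$ and $c\ge1$, we have $\int_0^\infty e^{-\max(B,cr)}dr\le(1+B^+)e^{-B}$. Applying this with $c=|\zeta|\sin\phi$ and $B=O(t)$ yields
$$\log\|Q(z)\|\le\tfrac12\log\nu_0-2\sqrt{W(t-4W|\zeta|)}\,\operatorname{Re}\sqrt\zeta+\varepsilon, \tag{16}$$
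provided that $4W|\zeta|\le t$ and $\sqrt{|\zeta|}\operatorname{Re}\sqrt\zeta\ge1$.

*Step 3: the determinant.* At a pilot instant, the residue of $Q$ has rank at most one, so $\det Q$ has at most a simple pole. At the origin, $z^M\det Q(z)\to1$.

Substitute $z=v^2-b$ with $\operatorname{Re}v>0$. Put $v_j=\sqrt{b+j}$ and $\kappa=2\sqrt{Wt(1-4\sqrt{Wa})}$. The function
$$F(v)=e^{M\kappa v}\det Q(v^2-b)\,\Big(\frac{v-v_0}{v+v_0}\Big)^{M}\prod_{j\in\mathcal P,\ -b<j\le\Delta}\frac{v-v_j}{v+v_j}$$
is analytic in the right half-plane, and each fraction has modulus at most one there. Let $V=\frac12\sqrt{a/W}$, so that $V>2a$ and $4W(V+a)<3/4$. We bound $F$ on the boundary of the region
$$\{v:\ \operatorname{Re}v\ge1/2,\ |v|^2\le Vt\},$$
which contains $v_0$ for large $t$.

On the line $v=1/2+is$, we have $z+b=1/4-s^2+is$. This point is at distance at least $3/16$ from the integers. So (15) applies, and $\kappa\operatorname{Re}v=o(t)$.

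On the arc, write $v^2=Vte^{i\sigma}$ and $\zeta=v^2-(b+\Delta)$. From $|\zeta|\ge\operatorname{Re}(\zeta e^{-i\sigma})$ we obtain
$$2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta\ge(Vt-b-\Delta)(1+\cos\sigma)=2\Big(1-\frac aV+o(1)\Big)(\operatorname{Re}v)^2.$$
Moreover, $(V-a-o(1))t\le|\zeta|\le(V+a+o(1))t$, so (16) applies for large $t$. Since
$$\Big(1-\frac aV\Big)\big(1-4W(V+a)\big)>1-\frac aV-4WV=1-4\sqrt{Wa},$$
it gives $\log\|Q\|+\kappa\operatorname{Re}v\le\frac12\log\nu_0+\varepsilon$.

As $|\det Q|\le\|Q\|^M$, the maximum-modulus principle now yields $\log|F(v_0)|\le\frac M2\log\nu_0+\varepsilon$. Direct evaluation gives
$$\log|F(v_0)|=M\kappa\sqrt b-M\log(4b)-\sum_{j\in\mathcal P}K(j).$$
By (7), $2\kappa\sqrt b\ge\Psi't$. Since $\eta>0$ was arbitrary, (11) follows. ∎

### C. The Outer Bound of Theorem 1

If $4\sqrt{Wa}\ge1$, then (6) follows from (10) and $\gamma\le1$. Suppose therefore that $4\sqrt{Wa}<1$.

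As a function of a real variable, $K$ is nonnegative, increases on $(-b,0)$ and decreases on $(0,\Delta]$. Hence
$$\sum_jK(j)\le\int_{-b}^\Delta K(x)\,dx=2\sqrt{b(b+\Delta)}+\Delta\log\frac{\sqrt{b+\Delta}+\sqrt b}{\sqrt{b+\Delta}-\sqrt b},$$
where the last term is zero if $\Delta=0$. By (7), the right-hand side equals
$$(2au+2\tau y+o(1))\,t=(M/2+o(1))\,t.$$

Summed over all data instants, one pilot thus lowers the bounds (11) by at most $t+o(t)$. This is the value of the channel use that the pilot occupies, and it is the reason for the equation defining $y$. Averaging (11) over a period gives
$$\frac1{Nt}\sum_{k\in\mathcal D_0}\log\nu_k\ge(1-q)\Psi'-q-o(1).$$
Together with $\nu_k\ge1$, this implies
$$\gamma\le\min\{1-q,\ 1-(1-q)\Psi'\}+o(1)\le\frac1{1+\Psi'}+o(1).$$
Lemma 1 now proves (6).

Finally, (7) and (8) give $\Psi'\ge\Psi(1-4\sqrt{Wa})=\Psi-16auW\ge\Psi-4\beta$. Therefore
$$\frac1{1+\Psi'}\le1-\Psi'+\Psi^2\le1-\Psi+8\beta. \qquad\blacksquare$$

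### D. The Inner Bound of Theorem 1

**Lemma 3.** *For the regular design with a fixed period $M<L<1/W$, and any finite delay $\Delta$, every data instant satisfies*
$$\log\nu_k\le\sup_{x\ge0}\Big\{\frac{2t}\pi\tan\frac{\pi WL}2\,\tanh x-\frac{4\Delta}L\,x\Big\}+O(1).$$

*Proof.* Fix one fading coefficient. Let $j_0$ be its last pilot instant not exceeding $k+\Delta$, and put $s=(j_0-k)/L$. Then $s$ is not an integer, and $s\ge(\Delta+1)/L-1$.

Under the map $z=e^{-2\pi iL\lambda}$, the band becomes the arc $|\arg z|\le\vartheta$, where $\vartheta=\pi WL<\pi$. Let $\tilde f(z)=f_H(\lambda)/L$ on this arc and $\tilde f=0$ elsewhere. Consider an estimator that weights $Y_{j_0-nL}/\sqrt\rho$, $n\ge0$, by the Taylor coefficients of a function $T(z)$. Its error variance $\epsilon^2$ satisfies
$$\rho\epsilon^2=\int\big(\rho\tilde f\,|z^s-T|^2+|T|^2\big).$$
Here $z^s$ is the principal power, and the integral is over the unit circle with normalised measure.

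Let $g(z)=\sum_{l\ge0}g_lz^l$ be the outer function with $|g|^2=1+\rho\tilde f$ on the circle. Take $T=[z^sg]_+/g$, where $[\cdot]_+$ retains the nonnegative Fourier modes. Since $g$ is outer, $T$ is a limit of polynomials in $L^2(|g|^2)$ and so defines a valid estimator. Using $|T|^2\le2+2|z^s-T|^2$, we get
$$\rho\epsilon^2\le2+2\sum_{n\ge1}|e_n|^2,$$
where $e_n$ is the Fourier coefficient of $z^sg$ of index $-n$. Explicitly,
$$e_n=\sum_{l\ge0}g_l\frac{\sin\pi(s+l+n)}{\pi(s+l+n)}=(-1)^n\frac{\sin\pi s}\pi\int_0^1r^{s+n-1}g(-r)\,dr .$$
It follows that
$$|e_n|\le\frac1{n-1+1/L}\,\sup_{0<r<1}r^{\Delta/L}|g(-r)|.$$

On the arc, $\log(1+\rho\tilde f)\le t+\tilde f$ for $\rho\ge1$. The Poisson kernel at $-r$ is bounded there, uniformly in $r$. Its mass on the arc is $\frac2\pi\arctan\big(\frac{1-r}{1+r}\tan\frac\vartheta2\big)$. Thus
$$\log|g(-r)|^2\le\frac{2t}\pi\,\frac{1-r}{1+r}\tan\frac\vartheta2+O(1).$$
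Setting $r=e^{-2x}$, and summing over $n$ and over the $M$ transmit antennas, proves the lemma. ∎

To prove the inner bound, assume that $\Psi+8\beta<1$. Put
$$\mu=\sqrt{W/(4a)+W^2},\qquad\Psi_1=8au\mu=\sqrt{\Psi^2+(8auW)^2}.$$
By (8) and $\beta<1/8$,
$$\Psi_1\le\Psi+2\beta<1,\qquad \Psi_1^2\le4\beta+4\beta^2\le6\beta,\qquad \mu\le\Psi_1/M\le\Psi_1/2.$$
The period $L=\lfloor1/\mu\rfloor$ therefore satisfies $1/L\le\mu/(1-\mu)\le\mu(1+\Psi_1)$. Consequently,
$$\frac ML\le\frac{8au}L\le\Psi_1(1+\Psi_1)\le\Psi+8\beta<1.$$
Also $WL\le W/\mu<1$, so Lemma 3 applies.

By (9) and $L^{-2}\ge\mu^2$,
$$\frac2\pi\tan\frac{\pi WL}2\le\frac{W/L}{L^{-2}-W^2}\le\frac{4a}L.$$
The supremum of $a\tanh x-\tau x$ over $x\ge0$ equals $au-\tau y$, and for fixed $a$ this supremum is continuous in $\tau\ge0$. Hence
$$\log\nu_k\le(w+o(1))\,t,\qquad w=\frac{4(au-\tau y)}L<1.$$
By Lemma 1, the design achieves $(1-M/L)(1-w)\mathcal R_{\rm coh}$. By (7), its fractional loss is at most
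$$\frac ML+w=\frac{8au}L\le\Psi_1(1+\Psi_1)\le\Psi+8\beta. \tag{17}$$
This completes the proof of Theorem 1. ∎

### E. Proof of Theorem 2

Fix a small $\delta>0$, and let $W_\delta>0$ be the measure of $\{f_H\ge\delta\}$. Each fading process is a sum of two independent Gaussian processes, the first of which has spectral density $\delta\,\mathbf 1\{f_H\ge\delta\}$. Revealing the second process and all pilot outputs can only reduce the estimation error.

On $\ell^2(\mathbb Z;\mathbb C^M)$, let $\mathsf B$ be the orthogonal projection onto the frequencies $\{f_H\ge\delta\}$. Let $\mathsf X$ be the pilot map $(h_j)\mapsto(p_j^{\mathsf T}h_j)_{j\in\mathcal P}$. The error covariance operator of the aided estimator is
$$\delta\,\mathsf Be^{-\mathsf G}\mathsf B,\qquad \mathsf G=\log(I+\delta\rho\,\mathsf B\mathsf X^\dagger\mathsf X\mathsf B).$$
Note that $\mathsf G=\mathsf{BGB}\succeq0$.

Let $e_{k,m}$ be the unit vector for time $k$ and transmit antenna $m$. Since $\|\mathsf Be_{k,m}\|^2=W_\delta$, Jensen's inequality for the spectral measure of $\mathsf G$ gives
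$$(\Sigma_k)_{mm}\ge\delta W_\delta\exp\big(-\langle e_{k,m},\mathsf Ge_{k,m}\rangle/W_\delta\big).$$
Using $\nu_k\ge\rho(\Sigma_k)_{mm}$ and averaging over $m$, we obtain
$$t-\log\nu_k\le\frac1{MW_\delta}\sum_m\langle e_{k,m},\mathsf Ge_{k,m}\rangle+O(1).$$

The operator $\mathsf G$ commutes with shifts by $N$, so it has an $MN\times MN$ matrix symbol. This symbol has rank at most $qN$ and eigenvalues at most $\log(1+\delta\rho A)$. The diagonal entries of $\mathsf G$ are nonnegative, and over one period they sum to at most $qN(t+O(1))$. Hence
$$\gamma\le\min\Big\{1-q,\ \frac q{MW_\delta}\Big\}+o(1)\le\frac1{1+MW_\delta}+o(1).$$
Applying Lemma 1 and letting $\delta\to0$, so that $W_\delta\to W$, proves the theorem. ∎

## References

[1] A. T. Asyhari, T. Koch and A. Guillén i Fàbregas, "Nearest neighbour decoding with pilot-assisted channel estimation for fading multiple-access channels," arXiv:1107.1640, 2011.

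[2] A. T. Asyhari, T. Koch and A. Guillén i Fàbregas, "Nearest neighbor decoding and pilot-aided channel estimation for fading channels," arXiv:1301.1223, 2013.

[3] A. Lapidoth and S. Shamai, "Fading channels: How perfect need 'perfect side information' be?" *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[4] A. Lapidoth, "On the asymptotic capacity of stationary Gaussian fading channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 2, 2005.

[5] R. H. Etkin and D. N. C. Tse, "Degrees of freedom in some underspread MIMO fading channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[6] B. Hassibi and B. M. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, vol. 49, no. 4, 2003.

[7] M. Dong, L. Tong and B. M. Sadler, "Optimal insertion of pilot symbols for transmissions over time-varying flat fading channels," *IEEE Trans. Signal Process.*, vol. 52, no. 5, 2004.

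[8] N. Jindal and A. Lozano, "Optimum pilot overhead in wireless communication: A unified treatment of continuous and block-fading channels," arXiv:0903.1379, 2009.

[9] K. Venkat, T. Weissman, Y. Carmon and S. Shamai, "Information, estimation, and lookahead in the Gaussian channel," arXiv:1302.2167, 2013.

[10] W. Huang and H. Zhang, "Sharp rates for optimal recovery of bandlimited functions from localized oversampling," arXiv:2611.11461, 2026.

[11] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Autom. Control*, vol. 30, no. 6, 1985.

[12] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.
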